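\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Yhat}{\widehat{Y}}
\newcommand{\Ybar}{\overline{Y}}
\newcommand{\tauS}{\widehat\tau_{\rm S}}
\newcommand{\tauW}{\widehat\tau_{\rm W}}
\newcommand{\ttil}{\widetilde\tau}
\newcommand{\stil}{\widetilde\sigma}
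\newcommand{\abar}{\overline{a}}
\newcommand{\ybar}{\overline{y}}
\newcommand{\ah}{a_{\rm h}}
\newcommand{\VS}{V_{\rm S}}
\newcommand{\VW}{V_{\rm W}}
\newcommand{\vhat}{\widehat v}
\newcommand{\var}{\mathrm{var}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{\Large\bf The optimal precision of randomly drawn\\ fractional factorial designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regular fraction drawn uniformly from its cosets is known to have, on average, at most the randomization variance of the full factorial design. We replace the factor one in this comparison by the best possible factor. Drawing the fraction with probability inversely proportional to its average cell variance gives the ratio of the harmonic to the arithmetic mean of these variances. This bound holds for the true variance, for all potential outcomes, and for nonregular fractions too. In contrast, using the same weights to analyze the full design can multiply the variance by more than $J/4$, where $J$ is the number of cosets. For any set of effects assumed to vanish, we then characterize the optimal factor, with an explicit formula for regular fractions. A design with a small pilot stage attains it in large samples and has valid Wald intervals. No adaptive design, with any estimator, can guarantee a smaller factor.
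\end{abstract}

\noindent{\it Keywords:} adaptive design; design-based inference; minimax design; nonregular fraction; potential outcomes.

\section{Introduction}

A fractional factorial design spends all of its units on a subset of the $2^K$ treatment combinations, or cells \citep{box1961}. It relies on the assumption that the effects aliased with the target are zero. We ask how much precision this assumption can buy when the potential outcomes are fixed and inference rests on the randomization alone. In that framework, \citet{dasgupta2015} derived the variance for the full design, \citet{pashley2023} for regular fractions, and \citet{chang2026} for Plackett--Burman designs. Each of these variances involves correlations between potential outcomes, which are never observed together. Allocation rules therefore usually minimize an estimable upper bound \citep{ravichandran2024}, and a smaller upper bound need not mean a smaller variance.

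The closest work is that of \citet{chen2026}. Let $\VS$ be $N$ times the variance of the saturated estimator in the full design with $N$ units. Theorem~1 of that paper shows that $N$ times the variance of a regular fraction, averaged uniformly over its $J$ cosets, is at most $\VS$. The two are equal when the aliased effects are constant across units. Its Theorem~2 concerns an inverse-variance weighted estimator in the full design. Weighting reduces the limiting \emph{estimated} variance by the factor $\ah/\abar$, where $\ah$ and $\abar$ are the harmonic and arithmetic means of the cosets' average cell variances. A reduction in the \emph{true} variance is proved there only for constant aliased effects, and nonregular fractions are left open.

This article obtains the factor $\ah/\abar$ for the true variance with no restriction on heterogeneity, and then finds the optimal factor. The first step is to move the weights from the estimator to the design. If they are used as probabilities for drawing the fraction, regular or not, the average variance is at most $(\ah/\abar)\VS$ (Theorem~\ref{thm:exact}). For regular fractions, it is also at most the limiting variance of the weighted estimator, for which we find the exact worst case (Proposition~\ref{prop:weighted}). Next, for an arbitrary set of vanishing effects, we characterize the best factor $\theta$ that the cell variances allow (Theorem~\ref{thm:minimax}). For regular fractions, $\theta$ and the optimal probabilities are explicit, and $\theta<\ah/\abar$ except in a case that we describe completely (Theorem~\ref{thm:regular}). Finally, $\theta$ is attained in large samples without knowing the cell variances (Theorem~\ref{thm:asy}), and no procedure improves on it (Theorem~\ref{thm:lower} and Corollary~\ref{cor:value}).

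Several ingredients are classical. Allocation in proportion to standard deviations is due to \citet{neyman1934}. \citet{elfving1952} showed that few design points suffice for one contrast in a linear model with uncorrelated errors, and Theorem~\ref{thm:minimax}(i) is a randomization counterpart. Random designs have been studied as minimax strategies, for other criteria, by \citet{wu1981}, \citet{kallus2021} and \citet{waite2022}. Learning variances from a first stage follows \citet{hahn2011} and \citet{blackwell2022}. \citet{armstrong2022} and \citet{lisimchi2026} give efficiency bounds over adaptive designs for superpopulation targets, whereas our target is the effect in the finite population.

\section{Setup}

\subsection{Factorial effects}

Our notation is close to that of \citet{chen2026}. Each of $N$ units has a fixed vector $Y_i=\{Y_i(z)\}_{z\in\cZ}$ of potential outcomes, indexed by the cells $z\in\cZ=\{-1,+1\}^K$. Their mean is $\Ybar$, and their covariance matrix, with divisor $N-1$, is $\Sigma$. We take the cell standard deviations $\sigma_z=\Sigma_{zz}^{1/2}$ to be positive and collect them in $\sigma$. The variance across units of a unit-level quantity is written $S^2(\cdot)$. Thus, $S^2(c^\top Y)=c^\top\Sigma c\equiv\|c\|_\Sigma^2$ for $c\in\bbR^\cZ$.

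A word is a subset $m$ of $\{1,\ldots,K\}$, and words are multiplied by symmetric difference. The vectors $g_m$ with entries $g_m(z)=\prod_{l\in m}z_l$ form an orthogonal basis of $\bbR^\cZ$. For $m\neq\emptyset$, the factorial effect of unit $i$ is $\tau_i(m)=2^{1-K}g_m^\top Y_i$, and $\tau(m)$ is its average over units. The target is $\tau(k)=c_0^\top\Ybar$, where $k\neq\emptyset$ is fixed and $c_0=2^{1-K}g_k$.

\subsection{Regular and nonregular fractions}

We describe a fraction by the proportion of units that it gives to each cell.

\begin{definition}[Families]\label{def:family}
A family of fractions is a list of probability vectors $e_1,\ldots,e_J$ on $\cZ$ such that $J^{-1}\sum_je_j(z)=2^{-K}$ for every $z$, and $e_j^\top g_k=0$ for every $j$.
\end{definition}

For example, let $G$ be a group of $J=2^p\geq2$ words with $k\notin G$. The common level sets of the $g_w$, $w\in G$, are the cosets $\cC_1,\ldots,\cC_J$. The uniform distributions on them form the \emph{regular family} of $G$. More generally, let $e$ be the distribution of the runs of any two-level array in which the column $g_k$ is balanced, such as a Plackett--Burman design when $k$ is a main effect. Relabeling the levels of the factors in all $2^K$ ways gives its \emph{sign-switch family}, $e_t(z)=e(t_1z_1,\ldots,t_Kz_K)$ for $t\in\cZ$.

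Let $c_j$ have entries $2e_j(z)g_k(z)$. The contrast of fraction $j$ for unit $i$ is $\ttil_{j,i}(k)=c_j^\top Y_i$, with average $\ttil_j(k)$. Let $\chi_j(w)=e_j^\top g_w$, a signed and normalized J-characteristic \citep{deng1999}.

\begin{lemma}\label{lem:alias}
For every family, $J^{-1}\sum_{j=1}^Jc_j=c_0$ and $c_j=c_0+2^{1-K}\sum_{w\neq\emptyset,k}\chi_j(w)g_{kw}$.
\end{lemma}

All proofs are in the Supplementary Material, and this one is in \S\ref{supp:prelim}. The \emph{aliased words} of a family are the words $kw$ such that $w\neq\emptyset$ and $\chi_j(w)\neq0$ for some $j$. For the regular family, they are the $kw$ with $w\in G\setminus\{\emptyset\}$.

\subsection{Designs and estimators}

When $n_z\geq2$ units receive cell $z$, let $\Yhat(z)$ and $\widehat s_z^{\,2}$ be the sample mean and variance of their outcomes. Sums involving these quantities run over the cells in use.

\begin{definition}[Designs and estimators]\label{def:design}
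The full design $\cD$ is complete randomization with $n_z=N/2^K$, and its saturated estimator is $\tauS=c_0^\top\Yhat$. The design $\cD_j$ is complete randomization with $n_z=Ne_j(z)$. Its estimator is $\widehat\tau_j=c_j^\top\Yhat$, with variance estimator $\vhat_j=\sum_zc_{j,z}^2\widehat s_z^{\,2}/n_z$. All nonzero cell sizes are assumed to be integers of at least two.
\end{definition}

The average cell variances, their two means, and the inverse-variance weights are
\[
a_j=\sum_ze_j(z)\sigma_z^2,\qquad \abar=\frac1J\sum_ja_j=\frac1{2^K}\sum_z\sigma_z^2,\qquad \ah=\frac{J}{\sum_ja_j^{-1}},\qquad \lambda_j=\frac{\ah}{Ja_j}.
\]
With a subscript $j$ for moments under $\cD_j$, the standard formula \eqref{eq:s-var} gives
\begin{equation}\label{eq:VS}
V_j\equiv N\var_j(\widehat\tau_j)=4a_j-\|c_j\|_\Sigma^2,\qquad \VS\equiv N\var(\tauS)=4\abar-\|c_0\|_\Sigma^2.
\end{equation}
For a regular family, the weighted estimator $\tauW$ of \citet{chen2026} is $\sum_j\lambda_jc_j^\top\Yhat$, computed under $\cD$ with $\widehat s_z$ in place of $\sigma_z$. Suppose that the aliased effects are zero. By Theorem~2 of that paper, $N$ times its estimated variance tends to the limit of $4\ah$, and its asymptotic variance is the limit of
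\begin{equation}\label{eq:VW}
\VW=4\ah-\Big\|\sum_j\lambda_jc_j\Big\|_\Sigma^2.
\end{equation}

\section{Exact variances}\label{sec:exact}

Draw an index $U$ with $\bbP(U=j)=\pi_j>0$, and run $\cD_U$. Let $V_\pi=\sum_j\pi_jV_j$ and $\kappa=J^2/\sum_j\pi_j^{-1}$.

\begin{theorem}\label{thm:exact}
For every family of fractions and all potential outcomes, the following hold.

(i) For every $\pi$,
\begin{equation}\label{eq:general}
V_\pi=\kappa\VS+4\Big(\sum_j\pi_ja_j-\kappa\abar\Big)-\sum_j\pi_jS^2\Big\{\ttil_j(k)-\frac{\kappa}{J\pi_j}\tau(k)\Big\}.
\end{equation}

(ii) For $\pi=\lambda$,
\begin{equation}\label{eq:harmonic}
V_\lambda=\frac{\ah}{\abar}\VS-\sum_j\lambda_jS^2\Big\{\ttil_j(k)-\frac{a_j}{\abar}\tau(k)\Big\}\leq\frac{\ah}{\abar}\VS.
\end{equation}

(iii) $V_\lambda=\VW-\sum_j\lambda_jS^2\{\ttil_j(k)-\sum_l\lambda_l\ttil_l(k)\}\leq\VW$, and $\sum_j\lambda_jN\bbE_j(\vhat_j)=4\ah$.

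(iv) $N\bbE\{\widehat\tau_U-\tau(k)\}^2=V_\pi+N\sum_j\pi_j\{\sum_{w\neq\emptyset,k}\chi_j(w)\tau(kw)\}^2$. In particular, if the aliased effects are zero, then $\widehat\tau_U$ is unbiased with variance $V_\pi/N$.
\end{theorem}

The proof is in \S\ref{supp:exact}. For uniform $\pi$, $\kappa=1$ and the middle term of \eqref{eq:general} vanishes. The last sum is then $\sum_{w\in G\setminus\{\emptyset\}}S^2\{\tau(kw)\}$ for a regular family, which recovers Theorem~1(ii) of \citet{chen2026}. For the sign-switch family of any array $e$, it is $\sum_{w\neq\emptyset,k}(e^\top g_w)^2S^2\{\tau(kw)\}$.

The middle term also vanishes at $\pi=\lambda$, where $\kappa=\ah/\abar$. We call this choice the harmonic draw. The gain of the uniform draw may be zero, whereas the harmonic draw removes at least the proportion $1-\ah/\abar$ of the variance, and this proportion depends only on the cell variances. By part (iii), the harmonic draw matches the estimated variance of $\tauW$ on average and never has a larger true variance. The next result shows how large the difference can be. Let $a_{\min}=\min_ja_j$.

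\begin{proposition}\label{prop:weighted}
For a regular family and all potential outcomes,
\begin{equation}\label{eq:weighted}
\VW\leq\frac{\ah^2}{\abar\,a_{\min}}\VS\leq R_J\VS,\qquad R_J=\max_{0<t\leq1}\frac{J^3t}{\{1+(J-1)t\}^2(J-1+t)}.
\end{equation}
For any $a_1,\ldots,a_J$ with exactly two distinct values, the first inequality is an equality for some population with zero aliased effects and $\VS>0$. The constant $R_J$ is attained in this way. Moreover, $R_2=32/27$ and $J/4<R_J\leq J^3/\{4(J-1)^2\}$.
\end{proposition}

The proof is in \S\ref{supp:weighted}. Thus, weighting the full design can inflate the true variance by a factor of order $J$ while it shrinks the reported variance.

\section{The optimal factor}\label{sec:optimal}

\subsection{An arbitrary set of vanishing effects}

Let $\cA$ be any set of nonempty words that excludes $k$, for instance all interactions above a given order.

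\begin{assumption}\label{ass:alias}
$\tau(m)=0$ for every $m\in\cA$.
\end{assumption}

The estimator $c^\top\Yhat$ is unbiased for all such populations exactly when $c$ belongs to $\cU=c_0+\mathrm{span}\{g_m:m\in\cA\}$. By \eqref{eq:s-var} and the Cauchy--Schwarz inequality, $N$ times its variance under any cell sizes is at least
\begin{equation}\label{eq:Vc}
V(c;\Sigma)=s(c;\sigma)^2-\|c\|_\Sigma^2,\qquad s(c;\sigma)=\sum_z|c_z|\sigma_z.
\end{equation}
Equality holds for the Neyman allocation $n_z\propto|c_z|\sigma_z$, whose rounding is treated in \S\ref{sec:asy}.

Call $c\in\cU$ \emph{minimal} if its support contains the support of no other element of $\cU$, and let $\cM$ be the finite set of minimal elements. By counting dimensions, a minimal $c$ uses at most $2^K-|\cA|$ cells. It need not be a regular fraction. For $K=3$, $k=1$ and $\cA=\{12,13,23\}$, the vector $(g_1-g_{12}-g_{13}-g_{23})/4$ is minimal and uses five cells.

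Let $\cS(\sigma)$ be the set of positive semidefinite matrices with diagonal entries $\sigma_z^2$, and regard \eqref{eq:VS} as defining functions of $\Sigma$. Put
\begin{equation}\label{eq:theta}
V_*(\Sigma)=\inf_{c\in\cU}V(c;\Sigma),\qquad \theta(\sigma)=\sup\Big\{\frac{V_*(\Sigma)}{\VS(\Sigma)}:\Sigma\in\cS(\sigma),\ \VS(\Sigma)>0\Big\}.
\end{equation}
Thus, $\theta(\sigma)$ is the factor guaranteed to an experimenter who is told all of $\Sigma$ before choosing $c$ and the cell sizes.

\begin{theorem}\label{thm:minimax}
For every $\cA$ and every positive $\sigma$, the following hold.

(i) $V_*(\Sigma)=\min_{c\in\cM}V(c;\Sigma)$ for every $\Sigma\in\cS(\sigma)$.

(ii) There is a probability vector $\pi^\sigma$ on $\cM$, which depends on $\Sigma$ only through $\sigma$, such that
\begin{equation}\label{eq:guarantee}
\sum_{c\in\cM}\pi^\sigma_cV(c;\Sigma)\leq\theta(\sigma)\VS(\Sigma)\qquad\text{for every }\Sigma\in\cS(\sigma).
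\end{equation}

(iii) $\theta(\sigma)\leq\ah/\abar$ for every family whose aliased words lie in $\cA$. Also, $\theta(\sigma)\leq1$, with equality if and only if all $\sigma_z$ are equal. The supremum in \eqref{eq:theta} is attained, and $\theta$ is upper semicontinuous.
\end{theorem}

The proof is in \S\ref{supp:minimax}. Part (i) says that a minimal fraction is optimal whatever the heterogeneity. Which one is optimal depends on the unobserved correlations. By part (ii), a random draw among the minimal fractions gives the same guarantee as knowing these correlations.

\subsection{Regular fractions}

The \emph{regular case} is $\cA=\{kw:w\in G\setminus\{\emptyset\}\}$, in which Assumption~\ref{ass:alias} is the aliasing assumption of \citet{chen2026}. The triangle inequality gives
\begin{equation}\label{eq:ell}
\ell(c;\sigma)\leq\|c\|_\Sigma\leq s(c;\sigma),\qquad \ell(c;\sigma)=\max\Big\{0,\ 2\max_z|c_z|\sigma_z-s(c;\sigma)\Big\}.
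\end{equation}
For the regular family, write $s_j=s(c_j;\sigma)$, $u_j=s_j^2-\ell(c_j;\sigma)^2$ and $u=\min_ju_j>0$. For $0\leq v\leq u$, let
\[
\phi(v)=4\abar-\Big\{\frac1J\sum_j(s_j^2-v)^{1/2}\Big\}^2.
\]

\begin{theorem}\label{thm:regular}
In the regular case, $\cM=\{c_1,\ldots,c_J\}$, and the following hold.

(i) $\theta(\sigma)=\max_{0<v\leq u}v/\phi(v)$.

(ii) Let $v_*$ be a maximizer, $y_j=(s_j^2-v_*)^{1/2}$ and $\ybar=J^{-1}\sum_jy_j$. The $y_j$ are all positive or all zero, and in the latter case we read $\ybar/y_j$ as one. The numbers
\[
\pi_j^0=\frac{\theta(\sigma)}{J}\,\frac{\ybar}{y_j}
\]
sum to at most one. Adding any remaining probability to a coset with $u_j=u$ gives a vector $\pi^\sigma$ that satisfies \eqref{eq:guarantee}.

(iii) $\theta(\sigma)=\ah/\abar$ if and only if $\sigma$ is constant on each coset and the $a_j$ take at most two distinct values.

(iv) Every $\pi^\sigma$ that satisfies \eqref{eq:guarantee} has $\sum_j\pi^\sigma_ju_j\leq4\theta(\sigma)\abar\leq4\ah$.
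\end{theorem}

The proof is in \S\ref{supp:regular}. In a least favorable population, the coset contrasts are perfectly correlated and every fraction has the same variance $v_*$. Part (iii) shows that the factor in \eqref{eq:harmonic} is optimal for half fractions with equal variances within each coset. Once the $a_j$ take three values, it can be improved. Part (iv) will bound the estimated variance.

\section{Inference and optimality}\label{sec:asy}

\subsection{Assumptions}

We now let $N\to\infty$ with $K$, $k$ and $\cA$ fixed. In this section, $\Sigma_N$ is the covariance matrix of the $N$th population, and $\Sigma$ is its limit. All variance quantities, including $\sigma$, refer to $\Sigma$, while $\tau(k)$ remains the effect in the $N$th population.

\begin{assumption}\label{ass:limits}
$\Sigma_N\to\Sigma$, every $\sigma_z$ is positive, and $N^{-1}\sum_i\{Y_i(z)-\Ybar(z)\}^4$ is bounded in $N$ for every $z$.
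\end{assumption}

The bound on fourth moments is stronger than the condition of \citet{chen2026} for unadjusted estimators. It lets a vanishing share of the units estimate $\sigma$.

\begin{definition}[Two-stage designs]\label{def:pilot}
Let $n_0\to\infty$ and $n_0/N\to0$. A pilot of $2^Kn_0$ randomly sampled units is completely randomized, with $n_0$ units per cell. From its sample standard deviations $\widehat\sigma_z$, set $\stil_z=\max(\widehat\sigma_z,\,n_0^{-1/2}\max_{z'}\widehat\sigma_{z'})$, or $\stil_z=1$ if all $\widehat\sigma_z$ vanish. A vector $C$ and proportions $\widehat e$ are then chosen by one of two rules.

(a) The \emph{optimal rule} draws $C\in\cM$ from $\pi^{\stil}$ and sets $\widehat e(z)=|C_z|\stil_z/s(C;\stil)$.

(b) The \emph{harmonic rule}, for a family whose aliased words lie in $\cA$, draws $j$ with the probability $\lambda_j$ computed from $\stil$, and sets $C=c_j$ and $\widehat e=e_j$.

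The other $N'=N-2^Kn_0$ units are completely randomized to the support of $C$, with cell sizes rounded so that $n_z\geq\max\{2,(N'-2^{K+1})\widehat e(z)\}$. From this second stage, compute
\[
\widehat\tau=C^\top\Yhat,\qquad \vhat=\sum_z\frac{C_z^2\widehat s_z^{\,2}}{n_z}-\frac{\ell(C;\widehat s)^2}{N'}.
\]
\end{definition}

The estimator $\vhat$ is nonnegative by the Cauchy--Schwarz inequality. Its second term is zero unless one cell outweighs all the others, and for two cells it is the correction of \citet{neyman1923}. Bounds that use the whole marginal distributions are given by \citet{aronow2014} and \citet{gao2024}.

\subsection{Asymptotic results}

\begin{theorem}\label{thm:asy}
Under Assumptions \ref{ass:alias} and \ref{ass:limits}, the following hold.

(i) For the optimal rule, $\limsup N\bbE\{\widehat\tau-\tau(k)\}^2\leq\theta(\sigma)\VS$. In the regular case, also $\limsup N\bbE(\vhat)\leq4\theta(\sigma)\abar$.

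(ii) For the harmonic rule, $N\bbE\{\widehat\tau-\tau(k)\}^2\to V_\lambda\leq\min\{(\ah/\abar)\VS,\VW\}$, and $\limsup N\bbE(\vhat)\leq4\ah$.

(iii) For either rule and every $q>0$, $\liminf\bbP\{|\widehat\tau-\tau(k)|\leq q\vhat^{1/2}\}\geq2\Phi(q)-1$, where $\Phi$ is the standard normal distribution function.
\end{theorem}

The proof is in \S\ref{supp:asy}. Estimating the cell variances therefore costs nothing to first order. In the regular case, the optimal rule reduces both the true and the mean estimated variance of the full design by the factor $\theta(\sigma)$ or better. Outside the case of Theorem~\ref{thm:regular}(iii), the bound $4\theta(\sigma)\abar$ is strictly below the limit $4\ah$ for $\tauW$.

\subsection{A lower bound for all procedures}

The definition of $\theta$ refers only to complete randomization and linear estimators. We now drop both restrictions. A \emph{procedure} repeatedly selects an unassigned unit and a cell, and observes the corresponding outcome. After $N$ steps, it reports an estimate. The selections and the estimate may be any measurable functions of the data so far and of an external random seed. This covers all nonadaptive and sequentially adaptive designs, with biased or nonlinear estimators.

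\begin{theorem}\label{thm:lower}
Fix $\cA$, a positive $\sigma$ and $\Sigma\in\cS(\sigma)$. For every sequence of procedures, even one that depends on $\Sigma$, there is a sequence of populations that satisfies Assumptions \ref{ass:alias} and \ref{ass:limits} with limit $\Sigma$, along which the estimates $\widehat\tau$ satisfy
\[
\liminf_{N\to\infty}N\bbE\{\widehat\tau-\tau(k)\}^2\geq V_*(\Sigma).
\]
\end{theorem}

The proof is in \S\ref{supp:lower}. Taking $\Sigma$ to attain \eqref{eq:theta} and using Theorem~\ref{thm:asy}(i) gives the following.

\begin{corollary}\label{cor:value}
For every $\cA$ and every positive $\sigma$,
\[
\inf\ \sup\ \limsup_{N\to\infty}\frac{N\bbE\{\widehat\tau-\tau(k)\}^2}{\VS(\Sigma)}=\theta(\sigma).
\]
The infimum is over sequences of procedures. The supremum is over sequences of populations that satisfy Assumptions \ref{ass:alias} and \ref{ass:limits} with $\Sigma\in\cS(\sigma)$ and $\VS(\Sigma)>0$. The optimal rule attains the infimum for all $\sigma$ simultaneously.
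\end{corollary}

\section{Numerical examples}\label{sec:examples}

Here, we evaluate the formulas in the regular case, with $\sigma$ constant on each coset. Table~\ref{tab:ratio} gives the largest variance of each method relative to the full design. The entry for the uniform draw is attained when all coset contrasts are constant across units.

\begin{table}[ht]
\centering
\caption{Largest ratio of the variance to $\VS$ over $\cS(\sigma)$. The entries follow from Theorem~\ref{thm:exact}, Proposition~\ref{prop:weighted} and Theorem~\ref{thm:regular}(iii). In these settings, the last column equals $\theta(\sigma)$.}
\label{tab:ratio}
\begin{tabular}{rlccc}
\toprule
$J$ & $(a_1,\ldots,a_J)$ & Uniform draw & $\tauW$ & Harmonic draw\\
\midrule
2 & $(1,2)$ & 1 & 1.185 & 0.889\\
2 & $(1,9)$ & 1 & 0.648 & 0.360\\
4 & $(1,3,3,3)$ & 1 & 1.600 & 0.800\\
8 & $(1,7,\ldots,7)$ & 1 & 2.560 & 0.640\\
8 & $(1,49,\ldots,49)$ & 1 & 1.140 & 0.163\\
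16 & $(1,15,\ldots,15)$ & 1 & 4.531 & 0.566\\
\bottomrule
\end{tabular}
\end{table}

In the first row, the population \eqref{eq:s-example} has $V_1=2$, $V_2=0$, $\VS=3/2$, $\VW=16/9$ and $V_\lambda=4/3$. Always running the coset with the smaller cell variances is then worse than the full design, which explains why the choice is randomized. The uniform draw gives $1$ for this population. Thus, our draws improve its guarantee, but not its variance in every population.

With more than two values, the optimal draw differs from the harmonic one. For $(4a_1,\ldots,4a_4)=(8,11,16,43)$, we have $v_*=7$, $\pi^\sigma=(1/2,1/4,1/6,1/12)$ and $\theta=2/3$, while $\ah/\abar\approx0.680$. The gap can be much wider. For $J\geq4$ and $(a_1,\ldots,a_J)=(\epsilon,1,\ldots,1,\epsilon^{-1})$, the bound $\theta\leq u/\phi(0)$ gives $\limsup_{\epsilon\to0}\theta\abar/\ah\leq1/(J-1)$.

\section{Discussion}

We determined the largest proportional reduction in randomization variance that a set of vanishing effects can guarantee, given the cell variances. It is achieved by drawing a minimal fraction at random. As in \citet{chen2026}, the variance comparisons average over the draw, and a particular fraction can do worse. They also need Assumption~\ref{ass:alias} to become comparisons of mean squared error. Theorem~\ref{thm:exact}(iv) gives the cost of its failure, and the full design remains the one that permits a test of it.

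The identities for $V_\pi$ and the inequalities \eqref{eq:weighted} hold for any covariance matrix. They therefore apply to the limiting variances of the covariate-adjusted estimators of \citet{chen2026}, which have the same form with residual outcomes. We have not treated covariates in the two-stage design. The choice of the pilot size, several targets at once, and the computation of $\pi^\sigma$ when $\cM$ is large also remain to be studied.

\clearpage
\setcounter{section}{0}
\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}
{\Large\bfseries Supplementary Material}
\end{center}

\section{Preliminaries}\label{supp:prelim}

We write $|\cdot|$ for the Euclidean norm of a vector or of the entries of a matrix, and $\langle c,c'\rangle_\Sigma=c^\top\Sigma c'$.

\subsection{Proof of Lemma \ref{lem:alias}}

Averaging $2e_j(z)g_k(z)$ over $j$ gives $2^{1-K}g_k(z)$, which is the first identity. In the orthogonal basis of contrasts, $e_j=2^{-K}\sum_w\chi_j(w)g_w$. Multiply entrywise by $2g_k$, and use $\chi_j(\emptyset)=1$ and $\chi_j(k)=0$, to obtain the second.

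\subsection{Results on complete randomization}\label{supp:liding}

Under complete randomization with cell sizes $n_z$, for $c$ supported on the cells in use, Theorem~3 of \citet{li2017} gives
\begin{equation}\label{eq:s-var}
\bbE(c^\top\Yhat)=c^\top\Ybar,\qquad \var(c^\top\Yhat)=\sum_z\frac{c_z^2\sigma_z^2}{n_z}-\frac{\|c\|_\Sigma^2}{N}.
\end{equation}
Each cell receives a simple random sample, so $\bbE(\widehat s_z^{\,2})=\sigma_z^2$.

We also use their Theorem~5 and Proposition~3. Suppose that the set of cells is fixed, the proportions $n_z/N$ have positive limits, the covariance matrix converges, and $\max_{i,z}\{Y_i(z)-\Ybar(z)\}^2/N\to0$. Then, $N^{1/2}c^\top(\Yhat-\Ybar)$ converges to a centered normal law whose variance is the limit of $N\var(c^\top\Yhat)$, and $\widehat s_z^{\,2}$ converges in probability to the limiting cell variance.

\subsection{Two elementary lemmas}

\begin{lemma}\label{lem:s-polygon}
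Let $r_1,\ldots,r_n>0$ have sum $r$. As $\omega_1,\ldots,\omega_n$ range over the unit vectors of $\bbR^2$, $|\sum_lr_l\omega_l|$ takes every value between $\max(0,2\max_lr_l-r)$ and $r$.
\end{lemma}

\begin{proof}
This is the familiar condition for closing a polygon. By continuity, it suffices to reach both endpoints. Equal vectors give $r$. If $2\max_lr_l\geq r$, point the longest term against all the others. Otherwise, let $l$ be the first index at which the partial sum exceeds $r/2$. The terms before $l$, the term $l$, and the terms after $l$ have totals of at most $r/2$ each. These totals are the sides of a possibly degenerate triangle, so the sum can be made zero.
\end{proof}

\begin{lemma}\label{lem:s-sample}
Under Assumption \ref{ass:limits}, let $\widehat\Sigma$ be the covariance matrix of a simple random sample of size $n\to\infty$. Then, $\bbP(|\widehat\Sigma-\Sigma|>\epsilon)=O(1/n)$ for every $\epsilon>0$.
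\end{lemma}

\begin{proof}
Let $W_i=Y_i-\Ybar$. The matrix $(n-1)\widehat\Sigma/n$ is the sample mean of $W_iW_i^\top$ minus the outer product of the sample mean of $W_i$ with itself. These two sample means have expectations $(N-1)\Sigma_N/N\to\Sigma$ and $0$. Their entries have variances $O(1/n)$ because the fourth moments are bounded. Chebyshev's inequality completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:exact}}\label{supp:exact}

The algebra below is valid for every positive semidefinite $\Sigma$ with positive diagonal. For part (i), Lemma~\ref{lem:alias} and the definition of $\kappa$ give
\begin{align*}
\sum_j\pi_j\Big\|c_j-\frac{\kappa}{J\pi_j}c_0\Big\|_\Sigma^2
&=\sum_j\pi_j\|c_j\|_\Sigma^2-2\kappa\|c_0\|_\Sigma^2+\frac{\kappa^2}{J^2}\sum_j\frac1{\pi_j}\|c_0\|_\Sigma^2\\
&=\sum_j\pi_j\|c_j\|_\Sigma^2-\kappa\|c_0\|_\Sigma^2.
\end{align*}
By \eqref{eq:VS}, the right-hand side is $4\sum_j\pi_ja_j-V_\pi-\kappa(4\abar-\VS)$. Solving for $V_\pi$ gives \eqref{eq:general}.

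For part (ii), $\sum_j\lambda_j^{-1}=J^2\abar/\ah$, so $\kappa=\ah/\abar$. Also, $\sum_j\lambda_ja_j=\ah=\kappa\abar$ and $\kappa/(J\lambda_j)=a_j/\abar$. Substitute these into \eqref{eq:general}.

For part (iii), let $c_\lambda=\sum_j\lambda_jc_j$. Since $V_\lambda=4\ah-\sum_j\lambda_j\|c_j\|_\Sigma^2$,
\[
\VW-V_\lambda=\sum_j\lambda_j\|c_j\|_\Sigma^2-\|c_\lambda\|_\Sigma^2=\sum_j\lambda_j\|c_j-c_\lambda\|_\Sigma^2.
\]
Unbiasedness of the sample variances gives $N\bbE_j(\vhat_j)=4a_j$, whose $\lambda$-average is $4\ah$.

For part (iv), given $U=j$, the estimator has variance $V_j/N$ and bias $(c_j-c_0)^\top\Ybar$. By Lemma~\ref{lem:alias}, this bias is $\sum_{w\neq\emptyset,k}\chi_j(w)\tau(kw)$.

Finally, we verify the two special cases stated after the theorem. In a sign-switch family, $\chi_t(w)=g_w(t)\,e^\top g_w$. Lemma~\ref{lem:alias} and the orthogonality of the $g_w(t)$ over $t$ give
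\[
\frac1{2^K}\sum_t\|c_t-c_0\|_\Sigma^2=\sum_{w\neq\emptyset,k}(e^\top g_w)^2S^2\{\tau(kw)\}.
\]
If $e$ is uniform on a coset, its sign switches visit all cosets equally often, and $(e^\top g_w)^2$ is the indicator of $w\in G$.

\section{Proof of Proposition \ref{prop:weighted}}\label{supp:weighted}

Let $x_j=c_j/2$ for $j=0,\ldots,J$. For $j\geq1$, $\|x_j\|_\Sigma^2\leq\{\sum_ze_j(z)\sigma_z\}^2\leq a_j$. Hence, for every $y\in\bbR^\cZ$,
\[
F_j(y)\equiv\frac1{a_j}-\frac{2\langle y,x_j\rangle_\Sigma}{a_j}+\|y\|_\Sigma^2\geq\Big\|y-\frac{x_j}{a_j}\Big\|_\Sigma^2\geq0.
\]
Completing the square in the average gives
\[
\frac1J\sum_jF_j(y)\geq\frac1{\ah}-\Big\|\frac1J\sum_j\frac{x_j}{a_j}\Big\|_\Sigma^2=\frac{\VW}{4\ah^2}.
\]
At $y=x_0/\abar$, it follows that
\[
\frac{a_{\min}\VW}{4\ah^2}\leq\frac1J\sum_ja_jF_j(y)=1-2\langle y,x_0\rangle_\Sigma+\abar\|y\|_\Sigma^2=\frac{\VS}{4\abar}.
\]
This is the first inequality in \eqref{eq:weighted}.

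For the second, keep one smallest $a_j$ and replace the other $J-1$ values by their mean $b$. This preserves $a_{\min}$ and $\abar$, and it does not decrease $\ah$. With $t=a_{\min}/b\in(0,1]$, the new means are $\ah=Jtb/\{1+(J-1)t\}$ and $\abar=b(J-1+t)/J$. Then, $\ah^2/(\abar a_{\min})$ is the function maximized in \eqref{eq:weighted}.

For sharpness, let the $a_j$ take the values $a_{\min}<a_{\max}$. Take unit-level variables $\xi_i$ and $\eta_i$ with means zero, variances one and covariance zero, and put
\begin{equation}\label{eq:s-example}
Y_i(z)=g_k(z)\frac{a_j}{a_{\max}^{1/2}}\,\xi_i+\Big(a_j-\frac{a_j^2}{a_{\max}}\Big)^{1/2}\eta_i,\qquad z\in\cC_j.
\end{equation}
All cell means are zero, the cells of $\cC_j$ have variance $a_j$, and $\ttil_{j,i}(k)=2a_ja_{\max}^{-1/2}\xi_i$. Therefore,
\[
\VS=4\abar(1-\abar/a_{\max})>0,\qquad \VW=4\ah(1-\ah/a_{\max}).
\]
Every $j$ satisfies $(a_{\max}-a_j)/a_j=(a_{\max}-a_j)/a_{\min}$. Averaging over $j$ gives $(a_{\max}-\ah)/\ah=(a_{\max}-\abar)/a_{\min}$, so $\VW/\VS=\ah^2/(\abar a_{\min})$.

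For $J=2$, the function in \eqref{eq:weighted} is $8t/(1+t)^3$, with maximum $32/27$ at $t=1/2$. For $J\geq4$, its value at $t=1/(J-1)$ is $J^3/[4\{(J-1)^2+1\}]>J/4\geq1$. Its value at $t=1$ is one, so every maximizer is below one and the construction above attains $R_J$. The upper bound on $R_J$ follows from $\{1+(J-1)t\}^2\geq4(J-1)t$.

\section{Proof of Theorem \ref{thm:minimax}}\label{supp:minimax}

For part (i), fix $c\in\cU$ and a closed orthant $\mathcal O$ that contains it. Write $r(x)=V(x;\Sigma)^{1/2}$, which is real by \eqref{eq:ell} and positively homogeneous. The planar vector $(r(x),\|x\|_\Sigma)$ has length $s(x;\sigma)$, and $s(\cdot;\sigma)$ is additive on $\mathcal O$. For $x,x'\in\mathcal O$, two uses of the triangle inequality give
\[
\{r(x)+r(x')\}^2+\|x+x'\|_\Sigma^2\leq\{r(x)+r(x')\}^2+(\|x\|_\Sigma+\|x'\|_\Sigma)^2\leq s(x+x';\sigma)^2.
\]
This is the reverse triangle inequality $r(x+x')\geq r(x)+r(x')$.

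The polyhedron $\cU\cap\mathcal O$ contains no line. Thus, $c=\sum_lt_lc^{(l)}+d$, where the $c^{(l)}$ are its vertices, the $t_l$ are convex weights, and $d$ lies in its recession cone, which is contained in $\mathcal O$. It follows that $r(c)\geq\sum_lt_lr(c^{(l)})\geq\min_lr(c^{(l)})$. Each vertex is minimal. Indeed, if another $c'\in\cU$ had its support inside that of $c^{(l)}$, both points $c^{(l)}\pm\epsilon(c'-c^{(l)})$ would lie in $\cU\cap\mathcal O$ for small $\epsilon$. This proves part (i).

We prove part (iii) next. Let $\rho=s(c_0;\sigma)^2/(4\abar)$. By the Cauchy--Schwarz inequality, $\rho\leq1$, with equality exactly when $\sigma$ is constant. For every $\Sigma\in\cS(\sigma)$,
\begin{equation}\label{eq:s-rho}
0\leq V_*(\Sigma)\leq4\abar\rho-\|c_0\|_\Sigma^2\leq\rho\VS(\Sigma),\qquad \VS(\Sigma)\geq4\abar(1-\rho).
\end{equation}
In particular, $\theta(\sigma)\leq\rho\leq1$.

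Suppose that $\sigma$ is not constant. Then, $\theta(\sigma)<1$. By \eqref{eq:s-rho} and part (i), $V_*/\VS$ is jointly continuous in the standard deviations near $\sigma$ and the correlation matrix. Correlation matrices form a compact set, so the supremum is attained and $\theta$ is continuous at $\sigma$.

Suppose that all $\sigma_z$ equal $\sigma_0$, and take $\Sigma=\sigma_0^2\mathbf1\mathbf1^\top$. Every $c\in\cU$ has $\mathbf1^\top c=0$ and $\sum_z|c_z|\geq g_k^\top c=2$. Hence $V(c;\Sigma)\geq4\sigma_0^2=\VS(\Sigma)$, so $\theta(\sigma)=1$ is attained. Upper semicontinuity at this $\sigma$ holds because $\theta\leq1$ everywhere.

If the aliased words of a family lie in $\cA$, then every $c_j$ is in $\cU$ by Lemma~\ref{lem:alias}. Also, $s(c_j;\sigma)^2\leq4a_j$. By \eqref{eq:harmonic},
\begin{equation}\label{eq:s-chain}
V_*(\Sigma)\leq\sum_j\lambda_jV(c_j;\Sigma)\leq V_\lambda\leq\frac{\ah}{\abar}\VS(\Sigma),
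\end{equation}
which completes part (iii).

For part (ii), let $H(\pi,\Sigma)=\sum_{c\in\cM}\pi_cV(c;\Sigma)-\theta(\sigma)\VS(\Sigma)$. The probability simplex on $\cM$ and the set $\cS(\sigma)$ are compact and convex. Since $\sigma$ is fixed, $H$ is continuous and affine in each argument. For such a function, the minimax theorem \citep{sion1958} gives
\[
\min_\pi\max_\Sigma H(\pi,\Sigma)=\max_\Sigma\min_\pi H(\pi,\Sigma)=\max_\Sigma\{V_*(\Sigma)-\theta(\sigma)\VS(\Sigma)\}\leq0.
\]
The last step uses \eqref{eq:theta} when $\VS>0$ and \eqref{eq:s-rho} when $\VS=0$. Any minimizing $\pi$ can serve as $\pi^\sigma$.

\section{Proof of Theorem \ref{thm:regular}}\label{supp:regular}

The $J$ vectors $g_w$, $w\in G$, span the functions that are constant on each coset. Those with $w\neq\emptyset$ span the ones that also have mean zero. Hence $\cU=\{\sum_jt_jc_j:\sum_jt_j=1\}$. The $c_j$ have disjoint supports, so $\cM=\{c_1,\ldots,c_J\}$.

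\subsection{A family of covariance matrices}

Let $x=(x_1,\ldots,x_J)$ satisfy $\ell(c_j;\sigma)\leq x_j\leq s_j$. By Lemma~\ref{lem:s-polygon} and a rotation within each coset, there are unit vectors $\omega_z\in\bbR^2$ with $\sum_{z\in\cC_j}|c_{j,z}|\sigma_z\omega_z=(x_j,0)$ for every $j$. Let $\Sigma^x\in\cS(\sigma)$ be the Gram matrix of the vectors $g_k(z)\sigma_z\omega_z$. For all real $t_1,\ldots,t_J$,
\begin{equation}\label{eq:s-gram}
\Big\|\sum_jt_jc_j\Big\|_{\Sigma^x}=\Big|\sum_jt_jx_j\Big|.
\end{equation}

\subsection{Proof of parts (i)--(iv)}

For part (i), the Cauchy--Schwarz inequality and $s_j^2\leq4a_j$ give $\phi(v)\geq v$. If $\sigma$ is constant, then $\phi(v)=v$. Otherwise, $\phi(0)>0$, so $v/\phi(v)$ is continuous on $[0,u]$ and vanishes at zero. In either case, the maximum over $(0,u]$ exists.

Given $\Sigma\in\cS(\sigma)$, let $v=V_*(\Sigma)=\min_j(s_j^2-\|c_j\|_\Sigma^2)$, which lies in $[0,u]$ by \eqref{eq:ell}. Then,
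\[
\|c_0\|_\Sigma\leq\frac1J\sum_j\|c_j\|_\Sigma\leq\frac1J\sum_j(s_j^2-v)^{1/2},
\]
so $\VS(\Sigma)\geq\phi(v)$. Conversely, for $v\in(0,u]$, the numbers $x_j=(s_j^2-v)^{1/2}$ lie between $\ell(c_j;\sigma)$ and $s_j$. By \eqref{eq:s-gram}, $V(c_j;\Sigma^x)=v$ for every $j$ and $\VS(\Sigma^x)=\phi(v)$. This proves part (i). For computation, note that $\phi$ is convex because each $\{(s_j^2-v)(s_l^2-v)\}^{1/2}$ is concave. Thus, any solution of $\phi(v)=v\phi'(v)$ in $(0,u]$ is a maximizer.

For part (ii), write $\theta=\theta(\sigma)=v_*/\phi(v_*)$. Wherever all $s_j^2-v$ are positive,
\[
\phi'(v)=\Big\{\frac1J\sum_j(s_j^2-v)^{1/2}\Big\}\Big\{\frac1J\sum_j(s_j^2-v)^{-1/2}\Big\}.
\]
If some but not all $y_j$ were zero, $\phi'(v)$ would tend to infinity as $v\uparrow v_*$. The ratio $v/\phi(v)$ would then be strictly decreasing just below $v_*$, a contradiction. If all $y_j$ are positive, then $\sum_j\pi_j^0=v_*\phi'(v_*)/\phi(v_*)$. By the first-order condition, this is at most one, and it equals one when $v_*<u$. If all $y_j$ are zero, then $v_*=u$ and $\sum_j\pi_j^0=\theta\leq1$. In both cases, the remaining probability $\beta=1-\sum_j\pi_j^0$ is nonnegative, and $\beta>0$ implies $v_*=u$.

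Let $\Sigma\in\cS(\sigma)$. The coset that receives $\beta$ has $V(c_j;\Sigma)\leq u$, and every coset has $V(c_j;\Sigma)=v_*+y_j^2-\|c_j\|_\Sigma^2$. Therefore,
\begin{align*}
\sum_j\pi_j^\sigma V(c_j;\Sigma)&\leq\beta v_*+\sum_j\pi_j^0(v_*+y_j^2-\|c_j\|_\Sigma^2)\\
&=v_*+\theta\ybar^2-\frac\theta J\sum_j\frac{\ybar}{y_j}\|c_j\|_\Sigma^2\\
&\leq v_*+\theta\ybar^2-\theta\Big(\frac1J\sum_j\|c_j\|_\Sigma\Big)^2\leq\theta(4\abar-\|c_0\|_\Sigma^2).
\end{align*}
The third line uses the Cauchy--Schwarz inequality, and then $v_*=\theta(4\abar-\ybar^2)$ and the triangle inequality. This is \eqref{eq:guarantee}.

For part (iii), suppose that $\theta=\ah/\abar$. At $\Sigma^y$, every inequality in \eqref{eq:s-chain} is then an equality. The second gives $s_j^2=4a_j$ for all $j$, so $\sigma$ is constant on each coset. The third, with \eqref{eq:harmonic} and \eqref{eq:s-gram}, gives $y_j=a_j\ybar/\abar$. Thus, every $a_j$ solves $4a-v_*=(\ybar/\abar)^2a^2$, an equation with at most two roots.

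Conversely, let $\sigma$ be constant on each coset, and let the set of values of the $a_j$ be $\{\alpha,\alpha'\}$, where $\alpha=\alpha'$ is allowed. Each coset has at least two cells, so $u_j=s_j^2=4a_j$. Take $v=4\alpha\alpha'/(\alpha+\alpha')\leq u$. Then, $x_j=(4a_j-v)^{1/2}=2a_j/(\alpha+\alpha')^{1/2}$ is proportional to $a_j$. At $\Sigma^x$, the sum in \eqref{eq:harmonic} vanishes, and $V_*=v=V_\lambda=(\ah/\abar)\VS$. Hence $\theta=\ah/\abar$.

For part (iv), apply \eqref{eq:guarantee} to $\Sigma^x$ with $x_j=\ell(c_j;\sigma)$. There, $V(c_j;\Sigma^x)=u_j$ and $\VS(\Sigma^x)\leq4\abar$. The last inequality of part (iv) is Theorem~\ref{thm:minimax}(iii).

\section{Proof of Theorem \ref{thm:asy}}\label{supp:asy}

\subsection{Conditioning on the pilot}

Let $\cF$ be generated by the pilot units, their assignment, and $C$. Under either rule, $C$ lies in a fixed finite subset of $\cU$, so $C^\top\Ybar=\tau(k)$. Let $\Ybar'$ and $\Sigma'$ be the mean and covariance matrix of the $N'$ remaining units. These units form a simple random sample, as do the units in each pilot cell. By Lemma~\ref{lem:s-sample}, $\stil\to\sigma$ and $\Sigma'\to\Sigma$ in probability. Also,
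\begin{equation}\label{eq:s-shift}
N\bbE|\Ybar'-\Ybar|^2=\Big(\frac N{N'}-1\Big)\mathrm{tr}(\Sigma_N)\to0.
\end{equation}
The matrix $\Sigma'$ is bounded by a constant, because $(N'-1)\Sigma'_{zz}\leq(N-1)\Sigma_{N,zz}$.

Cell sizes as in Definition~\ref{def:pilot} exist for large $N$. One can start from $2+\lfloor(N'-2^{K+1})\widehat e(z)\rfloor$ on the support of $C$ and put the leftover units in one of these cells. Since the sizes sum to $N'$, any such choice has $|n_z-N'\widehat e(z)|\leq2^{K+1}$.

Put $b(c)=s(c;\sigma)^2$ for the optimal rule, and $b(c_j)=4a_j$ for the harmonic rule. Let $T_N=N\sum_zC_z^2\Sigma'_{zz}/n_z$. The preceding facts give $T_N-b(C)\to0$ in probability. We claim that
\begin{equation}\label{eq:s-L1}
\bbE|T_N-b(C)|\to0.
\end{equation}
For the harmonic rule, $T_N$ is bounded. For the optimal rule, $T_N$ is at most a constant times $\max_z\stil_z/\min_z\stil_z$. This ratio never exceeds $n_0^{1/2}$. It is bounded on the event that $|\widehat\sigma_z/\sigma_z-1|\leq1/2$ for all $z$, whose complement has probability $O(1/n_0)$ by Lemma~\ref{lem:s-sample}. The complement contributes $O(n_0^{-1/2})$ to \eqref{eq:s-L1}, and bounded convergence handles the rest.

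\subsection{Proof of parts (i) and (ii)}

Given $\cF$, the second stage is a completely randomized experiment on the remaining units. By \eqref{eq:s-var},
\[
N\bbE[\{\widehat\tau-\tau(k)\}^2\mid\cF]=T_N-\frac N{N'}\|C\|_{\Sigma'}^2+N\{C^\top(\Ybar'-\Ybar)\}^2.
\]
Taking expectations and using \eqref{eq:s-shift} and \eqref{eq:s-L1},
\begin{equation}\label{eq:s-mse}
N\bbE\{\widehat\tau-\tau(k)\}^2=\bbE\{b(C)-\|C\|_\Sigma^2\}+o(1).
\end{equation}

The first term of $N\vhat$ has conditional mean $T_N$. Its second term is subtracted, is nonnegative, and equals $\ell(C;\sigma)^2+o_P(1)$. The last statement holds because $\widehat s_z$ is consistent on the support of $C$, as shown in \S\ref{supp:coverage}. Replacing that term by its minimum with $\ell(C;\sigma)^2$ and using bounded convergence gives
\begin{equation}\label{eq:s-vhat}
N\bbE(\vhat)\leq\bbE\{b(C)-\ell(C;\sigma)^2\}+o(1).
\end{equation}

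For the harmonic rule, the probability of drawing $j$ tends to $\lambda_j$. Thus, \eqref{eq:s-mse}, \eqref{eq:s-vhat} and Theorem~\ref{thm:exact} give part (ii).

For the optimal rule, the expectation on the right of \eqref{eq:s-mse} is $\bbE\sum_c\pi_c^{\stil}V(c;\Sigma)$. Let $\widetilde\Sigma\in\cS(\stil)$ have the same correlations as $\Sigma$, so that $\widetilde\Sigma\to\Sigma$ in probability. By \eqref{eq:guarantee} and the upper semicontinuity of $\theta$,
\[
\sum_c\pi_c^{\stil}V(c;\Sigma)\leq\theta(\stil)\VS(\widetilde\Sigma)+\max_{c\in\cM}|V(c;\Sigma)-V(c;\widetilde\Sigma)|\leq\theta(\sigma)\VS(\Sigma)+o_P(1).
\]
The left-hand side is bounded, so the first claim of part (i) follows. In the regular case, the expectation on the right of \eqref{eq:s-vhat} is $\bbE\sum_j\pi_j^{\stil}u_j$. Apply Theorem~\ref{thm:regular}(iv) at $\stil$. Since $u_j$ and $\abar$ are continuous in $\sigma$, the bounded variable $\sum_j\pi_j^{\stil}u_j$ is at most $4\theta(\sigma)\abar+o_P(1)$. This gives the second claim.

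\subsection{Proof of part (iii)}\label{supp:coverage}

Choose $\epsilon_N\to0$ so slowly that the event
\[
\mathcal E_N=\{|\stil-\sigma|+|\Sigma'-\Sigma|+N^{1/2}|\Ybar'-\Ybar|\leq\epsilon_N\}\in\cF
\]
has probability tending to one. Take any deterministic sequence of realizations of the pilot and $C$ in $\mathcal E_N$. Every subsequence has a further subsequence along which $C$ equals a fixed $c$. Along it, $\Sigma'\to\Sigma$, and the proportions $n_z/N'$ on the support of $c$ have positive limits. Assumption~\ref{ass:limits} also gives $\max_{i,z}\{Y_i(z)-\Ybar'(z)\}^2=O(N^{1/2})$.

The limit results in \S\ref{supp:liding} therefore apply to the second stage. Conditionally, $\widehat s_z\to\sigma_z$ in probability on the support of $c$, and
\[
N^{1/2}\{\widehat\tau-\tau(k)\}\to\mathcal N\{0,\,b(c)-\|c\|_\Sigma^2\},\qquad N\vhat\to b(c)-\ell(c;\sigma)^2,
\]
in distribution and in probability, respectively. By \eqref{eq:ell}, the second limit is at least the variance of the first. It is positive, because $b(c)\geq s(c;\sigma)^2$ and a nonzero $c$ with $\mathbf1^\top c=0$ has at least two nonzero entries. Hence the limiting conditional coverage is at least $2\Phi(q)-1$.

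The realizations were arbitrary, so this bound and the consistency of $\widehat s_z$ hold uniformly on $\mathcal E_N$. Averaging over $\cF$ gives both statements unconditionally.

\section{Proof of Theorem \ref{thm:lower}}\label{supp:lower}

We use the standard device of bounding the worst risk by a Bayes risk. The prior is chosen so that Assumption~\ref{ass:alias} holds exactly in the finite population.

Let $P$ be the orthogonal projection onto $\{\mu\in\bbR^\cZ:g_m^\top\mu=0\text{ for all }m\in\cA\}$. Then, $P\mathbf1=\mathbf1$ and $\cU=\{c:P(c-c_0)=0\}$. For $0<t\leq1$, let $\Gamma=(1-t)\Sigma+t\,\mathrm{diag}(\sigma_z^2)\in\cS(\sigma)$. For $B>0$, let
\[
w_B=\inf_{c\in\bbR^\cZ}\{V(c;\Gamma)+B|P(c-c_0)|^2\}.
\]

\begin{lemma}\label{lem:s-penalty}
As $B\to\infty$, $w_B\uparrow V_*(\Gamma)$.
\end{lemma}

\begin{proof}
The value $w_B$ is nondecreasing and at most $V_*(\Gamma)$. For $B\geq1$, choose $c^B$ whose objective is at most $w_B+1/B$. Then, $V(c^B;\Gamma)$ is bounded and $P(c^B-c_0)\to0$. In particular, $\mathbf1^\top c^B=\mathbf1^\top P(c^B-c_0)\to0$. For every $c$,
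\begin{align*}
V(c;\Gamma)&=\sum_{z\neq z'}(|c_zc_{z'}|\sigma_z\sigma_{z'}-c_zc_{z'}\Gamma_{zz'})\\
&\geq t\min_z\sigma_z^2\sum_{z\neq z'}|c_zc_{z'}|\geq t\min_z\sigma_z^2\,\{|c|^2-(\mathbf1^\top c)^2\}.
\end{align*}
Thus, $c^B$ is bounded. Any limit point $c^\infty$ lies in $\cU$, and $\lim_Bw_B\geq V(c^\infty;\Gamma)\geq V_*(\Gamma)$.
\end{proof}

Generate a population by
\begin{equation}\label{eq:s-prior}
Y_i=\mu+\varepsilon_i-\overline\varepsilon,\qquad \mu\sim\mathcal N(0,BP/N),\qquad \varepsilon_i\sim\mathcal N(0,\Gamma),
\end{equation}
where $\mu,\varepsilon_1,\ldots,\varepsilon_N$ are independent and $\overline\varepsilon$ is the mean of the $\varepsilon_i$. Then, $\Ybar=\mu$, so Assumption~\ref{ass:alias} holds and $\tau(k)=c_0^\top\mu$.

\begin{lemma}\label{lem:s-bayes}
Let $\zeta$ be standard normal. Under \eqref{eq:s-prior}, for every procedure, every $N$ and every $M>0$,
\[
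\bbE\min[N\{\widehat\tau-\tau(k)\}^2,M]\geq\bbE\min(w_B\zeta^2,M).
\]
\end{lemma}

\begin{proof}
First fix an assignment $\mathbf z=(z^{(1)},\ldots,z^{(N)})$ with cell sizes $n_z\geq0$, and let $O_{\mathbf z}=\{Y_i(z^{(i)})\}_{i=1}^N$. The pair $(\tau(k),O_{\mathbf z})$ is jointly normal with mean zero. Thus, $\tau(k)$ given $O_{\mathbf z}$ is normal with the nonrandom variance $\min_{h\in\bbR^N}\bbE\{\tau(k)-h^\top O_{\mathbf z}\}^2$. The objective is convex in $h$ and invariant under permutations of the units within a cell. Averaging over these permutations gives a minimizer that is constant within cells. For it, $h^\top O_{\mathbf z}=c^\top\Yhat$ with some $c$ supported on the cells in use.

Let $X=\sum_zc_zn_z^{-1}\sum_{i:z^{(i)}=z}\varepsilon_i(z)$. Then, $c^\top\Yhat-\tau(k)=(c-c_0)^\top\mu+X-c^\top\overline\varepsilon$, and
\[
\var(X)=\sum_z\frac{c_z^2\sigma_z^2}{n_z},\qquad \mathrm{cov}(X,c^\top\overline\varepsilon)=\var(c^\top\overline\varepsilon)=\frac{\|c\|_\Gamma^2}N.
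\]
By the Cauchy--Schwarz inequality, $N$ times the conditional variance of $\tau(k)$ is
\[
B|P(c-c_0)|^2+N\sum_z\frac{c_z^2\sigma_z^2}{n_z}-\|c\|_\Gamma^2\geq B|P(c-c_0)|^2+V(c;\Gamma)\geq w_B.
\]
Among intervals of a given length, a normal law gives the most mass to the one centered at its mean. Hence, for every measurable $f$,
\begin{equation}\label{eq:s-conditional}
\bbE\big(\min[N\{f(O_{\mathbf z})-\tau(k)\}^2,M]\ \big|\ O_{\mathbf z}\big)\geq\bbE\min(w_B\zeta^2,M).
\end{equation}

Now condition on the seed of the procedure, which is independent of the population. The event that the procedure ends with the assignment $\mathbf z$ is determined by $O_{\mathbf z}$. Indeed, until the procedure first departs from $\mathbf z$, it has seen only entries of $O_{\mathbf z}$. On this event, $\widehat\tau$ is also a function of $O_{\mathbf z}$. Multiply \eqref{eq:s-conditional} by the indicator of the event, take expectations, and sum over the finitely many $\mathbf z$. Averaging over the seed completes the proof.
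\end{proof}

To prove the theorem, fix $\eta>0$. By Theorem~\ref{thm:minimax}(i), $V_*$ is continuous. Choose $t$ so that $|\Gamma-\Sigma|\leq\eta$ and $V_*(\Gamma)\geq V_*(\Sigma)-\eta$. By Lemma~\ref{lem:s-penalty} and monotone convergence, choose $B$ and $M$ so that $\bbE\min(w_B\zeta^2,M)\geq V_*(\Sigma)-2\eta$. Let $\mathcal G_N$ be the set of populations that satisfy Assumption~\ref{ass:alias} and
\[
|\Sigma_N-\Sigma|\leq2\eta,\qquad \frac1N\sum_i\{Y_i(z)-\Ybar(z)\}^4\leq3\sigma_z^4+1\quad\text{for every }z.
\]
Under \eqref{eq:s-prior}, the law of large numbers gives $\bbP(\mathcal G_N)\to1$. For all large $N$, the complement of $\mathcal G_N$ therefore contributes at most $\eta$ to the truncated risk in Lemma~\ref{lem:s-bayes}. Consequently, for all large $N$, some population in $\mathcal G_N$ has
\[
N\bbE\{\widehat\tau-\tau(k)\}^2\geq V_*(\Sigma)-3\eta,
\]
where the expectation is now over the procedure alone.

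Apply this with $\eta=1/r$ for $r=1,2,\ldots$, and let $N_1<N_2<\cdots$ be corresponding thresholds for $N$. For $N_r\leq N<N_{r+1}$, select the population obtained with $\eta=1/r$. The resulting sequence satisfies Assumptions \ref{ass:alias} and \ref{ass:limits} with limit $\Sigma$, and the lower limit of $N$ times its mean squared error is at least $V_*(\Sigma)$.

\end{document}
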